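# Learning Incoherent Overcomplete Dictionaries from Fewer Samples than Elements: The Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the number of samples needed to recover every element of an incoherent overcomplete dictionary to constant accuracy. In the sparse coding model of Agarwal, Anandkumar and Netrapalli, with $r$ elements of coherence $O(1/\sqrt d)$ in $\mathbb R^d$ and polynomial overcompleteness, this number is $\Theta(r\log\log r/\log r)$. In particular, it is smaller than the number of elements. The upper bound is attained in polynomial time. The lower bound holds for every estimator, without noise, even if the coefficients are known. We also find the sharp dependence on the coherence: the sample complexity becomes linear at the coherence of a random dictionary.

## 1 Introduction

In sparse dictionary learning one observes

$$Y=AX,\qquad Y\in\mathbb R^{d\times n},\quad A\in\mathbb R^{d\times r},\quad X\in\mathbb R^{r\times n},\tag{1}$$

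where each column of $X$ has $s$ non-zero entries in random positions. The goal is to recover the columns of $A$, called the dictionary elements. Agarwal, Anandkumar and Netrapalli [1] study the overcomplete case $r>d$, with elements whose pairwise inner products are below $\mu_0/\sqrt d$ for a constant $\mu_0$. By clustering the samples, they recover every element to constant accuracy from $O(r\log r)$ samples.

This appears to be optimal up to the logarithm. If $n\ll r$, then even an estimator that knows $X$ sees $A$ only on a small subspace of $\mathbb R^r$. However, this reasoning ignores the incoherence assumption. A random dictionary has coherence of order $\sqrt{\log r/d}$, so a constant $\mu_0$ is a strong constraint on $A$. We show that this constraint can replace most of the missing linear equations, and we determine how many it can replace.

### 1.1 Summary of Results

Let $n^*(\epsilon)$ be the least number of samples from which some estimator recovers every element to Euclidean error $\epsilon$, with probability at least $2/3$, for every admissible dictionary. Put $\Lambda=e\log r/\mu_0^2$. Under the assumptions of Section 2 we prove

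$$n^*(\epsilon)=\Theta\!\left(\frac{r\log\Lambda}{\epsilon^4\Lambda}\right)\qquad\text{for }\ \tfrac1{10}\Lambda^{-1/5}\le\epsilon\le\tfrac1{10}.\tag{2}$$

For constant $\mu_0$ and $\epsilon$, this is $\Theta(r\log\log r/\log r)$. Thus the sample size in [1] can be reduced by a factor of order $\log^2r/\log\log r$, and by no more. For $\mu_0$ of order $\sqrt{\log r}$, the answer is $\Theta(r)$.

The lower bound also covers smaller $\epsilon$. It shows that $\Omega(r)$ samples are necessary once $\epsilon\le\Lambda^{-1/4}$, which includes exact recovery.

The assumptions on the dictionary and the coefficient distribution are those of [1]. We additionally require that $s\ge\log^{12}r$ and that $r/(ds)$ lies between two fixed positive powers of $d$.

### 1.2 Related Works

**Dictionary learning:** Spielman, Wang and Wright [17] proved exact recovery for square dictionaries, and $O(r\log r)$ samples suffice for a variant of their method [5]. Overcomplete incoherent dictionaries were first treated in [1] and by Arora, Ge and Moitra [4]. Later work analyzed alternating minimization [2, 3], with $\tilde O(rs)$ samples in [3], and allowed larger sparsity with polynomially many samples [15]. We know of no earlier guarantee in this model that uses $o(r)$ samples. Our first step is a variant of the clustering in [1, 4].

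**Lower bounds:** Every element must be used at least once, which requires $\Omega((r/s)\log r)$ samples [17]. Jung, Eldar and Görtz [12] prove minimax bounds for noisy observations. Their bounds vanish with the noise, and so do not apply to (1).

**Moment matching and convex geometry:** Our lower bound hides a direction by matching Gaussian moments, following Diakonikolas, Kane and Stewart [9]. The pairing of polynomial estimators with moment-matching priors goes back to Lepski, Nemirovski and Spokoiny [13] and Cai and Low [7]. Proposition 3.1 is an analogue of the $\ell_1$-quotient property of Gaussian matrices [11, 19]. Here the matrix is an arbitrary incoherent one, and the vector to be represented is a sparse combination of its own columns.

### 1.3 Overview of Techniques

**Denoising by incoherence:** Averaging the samples that use $a_j$, with the right signs, gives a multiple of $a_j$ plus noise of norm about $\sqrt{r/n}\gg1$. The correlations of $a_j$ with the other elements are bounded by $\mu_0/\sqrt d$. Those of the noise have long tails. We therefore search among vectors whose correlations pass a moment test of order $2p$. On this convex set the effect of the noise shrinks by a factor $\mu_0/\sqrt p$.

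The other elements are unknown as well, so the test is run on noisy copies of them. This multiplies the variance by $\Lambda^{O(p)}$, which is affordable up to $p\approx\log r/\log\Lambda$.

**Hiding one element:** We give one element a component of size about $\epsilon$ in a secret direction $w$. We mask it by adding small Gaussian perturbations to all other elements. To preserve incoherence, these perturbations must be bounded in direction $w$, which could itself reveal $w$. We show that matching about $\log r/\log(r/n)$ Gaussian moments prevents this. The unit-norm constraint also reveals the exact length of every perturbation, and a separate argument shows that these lengths are harmless.

## 2 Method and Guarantees

**Notation:** The columns of $A$ and $Y$ are $a_j$ and $y_l$. The support of the $l$-th column of $X$ is $S_l$, and $\mathcal C_j=\{l:j\in S_l\}$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\circ$ for the entrywise product, and $\operatorname{avg}$ for a uniform average. Put

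$$L=\log r,\qquad K=ns/r,\qquad\Lambda=eL/\mu_0^2.$$

The error $\operatorname{err}(\hat A,A)$ is $\max_j\|\hat a_j-a_j\|$, minimized over permutations and sign changes of the columns of $\hat A$. Constants $c,C$ depend only on the fixed parameters $\gamma,\kappa,\mu_1,M$ below, and $d$ is large in terms of these parameters.

### 2.1 Denoising procedure and its analysis

#### 2.1.1 Algorithm

Procedure 1 finds the supports and signs of the coefficients. Algorithm 1 then denoises each element by projected stochastic gradient steps. Its parameters are set in (A7).

**Procedure 1: SignPattern$(Y)$.**

1. Join $l\ne l'$ by an edge if $|\langle y_l,y_{l'}\rangle|>1/2$.
2. For each edge whose common neighborhood $\hat S$ has at most $1.5K$ members, form the cluster of all samples with at least $K/2$ neighbors in $\hat S$. Discard duplicate clusters.
3. In the $j$-th cluster fix a member $l_0$. For each member $l$, let $\sigma_{jl}$ be the majority sign of $\langle y_l,y_{l'}\rangle\langle y_{l_0},y_{l'}\rangle$ over the members $l'$.

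**Algorithm 1: IncoherentDenoise$(Y)$.**

1. Run Procedure 1, and split the samples into two halves.
2. Let $z_j$ be the average of $\sigma_{jl}y_l$ over the first $K_0$ samples of the first half that use element $j$.
3. Draw $i_1,\dots,i_T$ independently and uniformly from $[r]$. If $i_t$ is new, take the first $6pK_1$ samples of the second half that use $i_t$ and none of $i_1,\dots,i_{t-1}$. Average the vectors $\sigma_{i_tl}y_l$ in groups of $K_1$ to get the *probes* $z_t^{(1)},\dots,z_t^{(6p)}$.
4. For each $j$, start from $u_1=0$ and do the following for $t=1,\dots,T$.
   - If $i_t$ is not new, put $g_t=-z_j$. Otherwise put $W_q=\sqrt d\langle u_t,z_t^{(q)}\rangle/\mu$ and $g_t=-z_j+f_t\sqrt d\,z_t^{(6p)}/\mu$, where
   $$f_t=\begin{cases}\prod_{q=1}^{2p-1}(W_q/2)&\text{if at least half of }|W_{2p}|,\dots,|W_{6p-1}|\text{ are at most }\vartheta,\\ 4^pW_1&\text{otherwise.}\end{cases}$$
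   - Put $\hat g_t=g_t\mathbf 1\{\eta\|g_t\|\le1\}$. Let $u_{t+1}$ be the projection of $u_t-\eta\hat g_t$ onto the unit ball.
5. For each $j$, output the average $\hat a_j=T^{-1}\sum_{t\le T}u_t$ of its iterates.

If a step cannot be carried out, the output is arbitrary. The number of arithmetic operations is polynomial in $n$ and $r$.

#### 2.1.2 Assumptions and Main Result

**Assumptions:**

- **(A1) Unit norms:** $\|a_i\|=1$ for all $i$.
- **(A2) Incoherence:** $|\langle a_i,a_j\rangle|<\mu_0/\sqrt d$ for $i\ne j$, where $1\le\mu_0\le\sqrt L$.
- **(A3) Spectral bound:** $\|A\|<\mu_1\sqrt{r/d}$.
- **(A4) Coefficients:** Given the supports, the non-zero entries of $X$ are independent draws from a zero-mean distribution on $\{1\le|x|\le M\}$.
- **(A5) Sparsity:** The supports are independent uniform $s$-subsets of $[r]$, with $s\ge L^{12}$ and $s^2M^2\mu_0\le\sqrt d/4$.
- **(A6) Overcompleteness:** $d^{1+\gamma}s\le r\le d^\kappa$, for a fixed $\gamma\in(0,1]$ and a fixed integer $\kappa$.
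- **(A7) Parameters:** For a small constant $c_1$,
$$p=\lfloor c_1L/\log\Lambda\rfloor,\quad T=\lceil d^{1+\gamma/2}\rceil,\quad K_0=\lfloor K/4\rfloor,\quad K_1=\lfloor K/(48p)\rfloor,\quad\mu=M\mu_0,$$
$$V=\frac{2\mu_1^2s}{\mu_0^2K_1},\qquad\vartheta=M+4\sqrt V,\qquad G=d^{1/2+\gamma/8},\qquad\eta=\frac1{G\sqrt T}.$$

Assumptions (A1)–(A4) and the upper bound on $s$ come from [1], with the smallest coefficient magnitude scaled to one. We allow $\mu_0$ to grow in order to track the dependence on it.

**Theorem 2.1 (Recovery from few samples).** *Assume (A1)–(A7) and $r/\Lambda\le n\le rL$. With probability at least $1-1/r$, the output of Algorithm 1 satisfies*

$$\operatorname{err}(\hat A,A)^2\le C\sqrt{\frac rn\cdot\frac{\log\Lambda}{\Lambda}}.$$

**Remark:** The guarantee holds for every dictionary satisfying (A1)–(A3), and for all of its elements at once. It needs no randomness in $A$ and no lower bound on the singular values of $A$.

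### 2.2 A matching lower bound

#### 2.2.1 Construction

Fix $0<\epsilon\le1/10$. For a small constant $c_2$, set

$$\Delta=\max(e,\epsilon^4\Lambda),\quad\delta=\frac{c_2\log\Delta}{\Delta},\quad\varsigma^2=\frac1{\log(1/\delta)},\quad\theta=4\epsilon,\quad\tau=20\theta\sqrt\delta,\quad p_0=\lceil8\varsigma^2L\rceil.$$

We start from a classical frame. Take a prime $P\in[d/8,d/4]$ and the vectors $P^{-1/2}(e^{2\pi\mathrm if(t)/P})_{t\in\mathbb F_P}$, where $f$ is a polynomial of degree at most $\kappa+1$ with $f(0)=0$. By Weil's bound [20], their pairwise inner products have modulus at most $\kappa/\sqrt P$. Varying only the linear coefficient gives an orthonormal basis. Choose $r$ vectors from $\lceil r/P\rceil$ such bases, and regard them as $a_1^\circ,\dots,a_r^\circ\in\mathbb R^{2P}$. This frame has coherence below $3\kappa/\sqrt d$ and spectral norm at most $3\sqrt{r/d}$.

Let $D=d-2P\ge d/2$. Let $\pi$ be the $p_0$-point Gauss quadrature distribution for $N(0,1-\varsigma^2)$. It is supported in $[-2\sqrt{p_0},2\sqrt{p_0}]$ and matches the first $2p_0-1$ moments of this Gaussian. For $w\in\{\pm D^{-1/2}\}^D$, define

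$$b_1=\theta w,\qquad b_i=\frac\tau{\sqrt D}(\xi_iw+h_i)\ \ (i\ge2),\qquad a_i=\Big((1-\|b_i\|^2)_+^{1/2}a_i^\circ,\ b_i\Big).\tag{3}$$

Here $h_i$ is standard Gaussian in $w^\perp$, and $\xi_i=\xi_i^0+\varsigma g_i$ with $\xi_i^0\sim\pi$ and $g_i\sim N(0,1)$. All these variables are independent of each other and of $X$.

#### 2.2.2 Lower bound for all estimators

**Theorem 2.2 (Lower bound).** *Assume (A4)–(A6), $6\kappa\le\mu_0\le\sqrt L$ and $\mu_1\ge4$. Let $0<\epsilon\le1/10$ and $n\le cr(\log\Delta)/\Delta$. For every estimator $\hat A$, even one that is given $X$, there is a dictionary satisfying (A1)–(A3) for which*

$$\mathbb P[\operatorname{err}(\hat A,A)\le\epsilon]<2/3.$$

**Remark:** The theorem holds for each coefficient distribution in (A4), including random signs. In the range of (2) we have $\epsilon^4\Lambda\ge10^{-4}\Lambda^{1/5}$, so $\Delta=\Theta(\epsilon^4\Lambda)$ and $\log\Delta=\Theta(\log\Lambda)$. The two theorems therefore give (2).

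## 3 Proofs of main results

We state the intermediate results here and deduce the theorems from them. Their proofs are in the appendices.

### 3.1 Sign pattern and probes

In Sections 3.1–3.3 we have $K\ge L^{11}/e$ and $cL/\log L\le p\le L$. We choose $c_1$ so that each factor $\Lambda^{Cp}$ that occurs is at most $d^{\gamma/8}$.

**Lemma 3.1 (Correctness of Procedure 1).** *With probability at least $1-r^{-2}$, Procedure 1 returns the sets $\mathcal C_j$ and the signs of the non-zero entries of $X$, up to permuting and negating rows.*

Algorithm 1 respects these symmetries, because $f_t$ is odd in the probes. We may therefore analyze it with the true sign pattern.

We also extend each half of the data to an infinite independent sequence. A sample qualifies for a given new index $i_t$ with probability at least $(s/r)(1-sT/r)\ge0.9s/r$. By the Chernoff bound, with probability at least $1-r^{-2}$ no added sample is used in Steps 2 and 3.

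The conditions for different $t$ are mutually exclusive. Hence, given the past and a new index $i_t$, the selected samples are independent. The rest of each support is a uniform subset of $[r]\setminus\{i_1,\dots,i_t\}$.

Write $\mathbb E_t$ for expectation given the first half, the earlier indices and the earlier probes. Let $U=\{i_1,\dots,i_T\}$, and define

$$\omega_i(u)=\frac{\sqrt d\langle u,a_i\rangle}\mu,\qquad\Psi(u)=\frac1r\sum_{i\notin U}(|\omega_i(u)|-4)_+^2,\qquad\mathcal K=\{u:\|u\|\le1,\ \Psi(u)\le3^{-p}\}.$$

The function $\Psi$ is convex and even. Since $\Psi(a_j)\le d/r$, every $a_j$ lies in $\mathcal K$.

**Lemma 3.2 (Drift and variance).** *For every $j$ and $t$, we have $\mathbb E_t\|g_t\|^2\le G^2$ and*

$$\langle\mathbb E_tg_t,u_t-a_j\rangle\ge\langle z_j,a_j-u_t\rangle+4^{p-2}\Psi(u_t)-\frac1{2L}.$$

### 3.2 Effect of the noise on $\mathcal K$

Write $z_j=\zeta_ja_j+N_j$, where $\zeta_j\in[1,M]$ is the average of $|x_{jl}|$ over the samples defining $z_j$. The next result is the main ingredient of the upper bound.

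**Proposition 3.1 (Width of $\mathcal K$).** *For each $j$, with probability at least $1-r^{-3}$,*

$$\|N_j\|\le C\sqrt{\frac rn}\qquad\text{and}\qquad\sup_{u\in\mathcal K}\langle u,N_j\rangle\le C\sqrt{\frac rn}\cdot\frac{\mu_0}{\sqrt p}.$$

### 3.3 Proof of Theorem 2.1

Fix $j$. Expanding $\|u_{t+1}-a_j\|^2$ and summing gives the usual regret inequality

$$\sum_t\langle\eta\hat g_t,u_t-a_j\rangle\le\frac12+\frac12\sum_t\|\eta\hat g_t\|^2.$$

We have $\|\eta\hat g_t\|\le1$ and $\mathbb E_t\|\eta\hat g_t\|^2\le1/T$. By Freedman's inequality [10], a martingale with increments $O(1)$ and total conditional variance $O(1)$ exceeds $CL$ with probability at most $r^{-3}$. Thus, outside an event of probability $2r^{-3}$, both $\sum_t\|\eta\hat g_t\|^2$ and $\sum_t\eta\langle\mathbb E_t\hat g_t-\hat g_t,u_t-a_j\rangle$ are at most $CL$. Also $\|\mathbb E_t(g_t-\hat g_t)\|\le\eta G^2$. Therefore

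$$\frac1T\sum_t\langle\mathbb E_tg_t,u_t-a_j\rangle\le\frac{CLG}{\sqrt T}\le\frac1{2L}.$$

Lemma 3.2 and the convexity of $\Psi$ now give

$$\langle z_j,a_j-\hat a_j\rangle+4^{p-2}\Psi(\hat a_j)\le1/L.\tag{4}$$

On the event of Proposition 3.1 we have $\|z_j\|\le L$. Then (4) gives $\Psi(\hat a_j)\le3L\cdot4^{2-p}\le3^{-p}$, so $\hat a_j\in\mathcal K$. Using (4) again,

$$\frac12\|\hat a_j-a_j\|^2\le\zeta_j(1-\langle\hat a_j,a_j\rangle)\le\frac1L+2\sup_{u\in\mathcal K}\langle u,N_j\rangle\le C\sqrt{\frac rn\cdot\frac{\log\Lambda}\Lambda}.$$

The last step uses $\mu_0^2/p\le C(\log\Lambda)/\Lambda$ and $n\le rL$. A union bound over $j$ completes the proof. ∎

### 3.4 Analysis of the construction

#### 3.4.1 Admissibility and indistinguishability

An estimator can discard samples, so we may take $n=\lfloor\delta r/(8M^2)\rfloor$. Note that $c_2/L\le\delta\le c_2$.

**Lemma 3.3 (Admissibility).** *For every $w$, the dictionary (3) satisfies (A1)–(A3) with probability $1-o(1)$.*

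Let $X'$ be $X$ without its first row. Call $X$ *good* if every row $X_i$ can be written as $(v^{(i)})^\top X'$, with $v^{(i)}$ in the column space of $X'$ and $\|v^{(i)}\|^2\le\delta$.

**Lemma 3.4 (Every row is masked).** *$X$ is good with probability at least $0.95$.*

Let $B=[b_1|\dots|b_r]$. Given $X$, the data $Y$ are a function of $(BX,\|b_2\|^2,\dots,\|b_r\|^2)$. Let $\mathbf P_w$ be the distribution of this tuple. Let $\mathbf Q_w$ be its distribution when $\pi$ is replaced by $N(0,1-\varsigma^2)$. Under $\mathbf Q_w$, the vectors $b_2,\dots,b_r$ are independent $N(0,\tau^2I/D)$.

**Proposition 3.2 (The direction is hidden).** *Uniformly over good $X$:*

1. *$\operatorname{TV}(\mathbf P_w,\mathbf Q_w)=o(1)$ for every $w$.*
2. *$\operatorname{TV}(\mathbf Q_w,\mathbf Q_{w'})\le0.06$ if $w$ and $w'$ differ in one coordinate.*

#### 3.4.2 Proof of Theorem 2.2

We use Assouad's method. Suppose that $\hat A$ succeeds with probability at least $2/3$ on every admissible dictionary. Draw $w$ uniformly and $A$ from (3). Among the columns of $\hat A$ and their negatives, take one with the largest inner product with $(a_1^\circ,0)$. Estimate the signs of $w$ by the signs of its last $D$ coordinates.

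Suppose that $A$ is admissible and $\operatorname{err}(\hat A,A)\le\epsilon$. The signed column within $\epsilon$ of $a_1$ has inner product at least $\sqrt{1-\theta^2}-\epsilon>0.8$. Every other signed column has inner product at most $0.1+o(1)$. So the correct one is selected. Each wrong sign contributes at least $\theta^2/D$ to its squared error, and hence at most a fraction $\epsilon^2/\theta^2=1/16$ of the signs are wrong. By Lemma 3.3, the expected fraction of wrong signs is at most $1/3+1/16+o(1)<0.4$.

On the other hand, given a good $X$, Proposition 3.2 shows that each sign is wrong with probability at least $(1-0.06)/2-o(1)$. By Lemma 3.4, the expected fraction is at least $0.95\cdot0.47-o(1)>0.44$. This is a contradiction. ∎

## 4 Discussion and Conclusion

In [1], incoherence is used to identify which samples share an element. We have shown that it also reduces the number of samples needed once this is known. The saving is governed by the number of moments that can be estimated from noisy copies of the elements. This number, $\log r/\log\Lambda$, appears in both the algorithm and the hard instance.

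The results are asymptotic, and Algorithm 1 is not intended as a practical method. Our bounds need not match for $\epsilon$ below the range in (2). We have also not treated very small $s$ or slowly growing $r/d$. Finally, the construction hides only one element. It leaves open whether all but a small fraction of the elements can be learned from far fewer samples.

## Appendix A: Proofs for the denoising analysis

### A.1 Proof of Lemma 3.1

By (A2) and (A5), $\langle y_l,y_{l'}\rangle$ is within $1/4$ of $\sum_jx_{jl}x_{jl'}$. Thus disjoint supports give no edge. Supports that meet exactly in $\{j\}$ give an edge, and the inner product has the sign of $x_{jl}x_{jl'}$.

By Chernoff and union bounds, the following hold with probability at least $1-r^{-2}$.

- (a) $0.99K\le|\mathcal C_j|\le1.01K$ for all $j$.
- (b) For all $j$ and $l$, at most $K/100$ samples in $\mathcal C_j\setminus\{l\}$ have supports meeting $S_l\setminus\{j\}$.
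- (c) For all $l\ne l'$, at most $K/100$ other supports meet both $S_l\setminus S_{l'}$ and $S_{l'}\setminus S_l$.

Indeed, the counts in (b) and (c) are binomial with means at most $Ks^2/r$ and $Ks^3/r$, and both are $o(K)$.

Take an edge $(l,l')$ and let $J=S_l\cap S_{l'}\ne\emptyset$. By (b), $\hat S$ misses at most $0.02K+2$ members of each $\mathcal C_j$ with $j\in J$. By (c), it has at most $0.01K$ members outside these sets. Also by (b), two different sets $\mathcal C_j$ share at most $0.01K+1$ members.

So $|\hat S|>1.5K$ if $|J|\ge2$. If $J=\{j\}$, then $|\hat S|\le1.02K$ and $|\hat S\triangle\mathcal C_j|\le0.04K$. In this case (b) shows that members of $\mathcal C_j$ have at least $0.9K$ neighbors in $\hat S$, and other samples have at most $0.05K$. The resulting cluster is exactly $\mathcal C_j$.

By (a) and (b), every $j$ arises from such an edge. Finally, by (b), all but $0.02K+2$ of the votes in Step 3 equal $\operatorname{sign}(x_{jl}x_{jl_0})$. ∎

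### A.2 Proof of Lemma 3.2

Condition on the past and on a new index $i_t=i$. Write $\omega=\omega_i(u_t)$. By (A3), $\operatorname{avg}_i\omega_i(u_t)^2\le\mu_1^2/\mu^2$.

The variables $W_q$ are independent copies of $W=\zeta\omega+N$. Here $\zeta\in[1,M]$ has mean $m_1=\mathbb E|x|$, and $\mathbb EN=\mathbb E\zeta N=0$. Moreover,

$$\mathbb EN^2\le\frac{M^2s}{K_1}\cdot\frac{2\mu_1^2}{\mu^2}=V\le C\Lambda^2,$$

since $s/K_1\le Cpr/n\le CL\Lambda$. In particular $\vartheta\le C\Lambda$.

Let $\varrho$ be the probability of the first case in the definition of $f_t$. Chebyshev's inequality and a union bound over subsets of the $4p$ tests give

$$1-\varrho\le2^{4p}16^{-2p}=16^{-p}\ \ \text{if }|\omega|\le1,\qquad\varrho\le2^{4p}(4V/\omega^2)^{2p}\le(\vartheta/\omega)^{4p}\ \ \text{if }|\omega|\ge2\vartheta.\tag{5}$$

**Variance.** We have $\mathbb EW^2\le M^2\omega^2+V$. Using (5) when $|\omega|\ge2\vartheta$, we get for all $\omega$

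$$\mathbb Ef_t^2\le\varrho\,(\mathbb EW^2/4)^{2p-1}+16^p\,\mathbb EW^2\le(2M^2\vartheta^2)^{2p-1}+16^p\,\mathbb EW^2\le\Lambda^{Cp}(1+\omega^2).\tag{6}$$

The last probe is independent of $f_t$, and its expected squared norm is at most $M^2(1+s/K_1)\le CL^2$. Also $\|z_j\|^2\le2M^2s$. Averaging over $i$ gives $\mathbb E_t\|g_t\|^2\le CdL^2\Lambda^{Cp}\le G^2$.

**Drift.** Put $w=m_1\omega$ and $w^*=m_1\omega_i(a_j)$. Then $\langle\mathbb E_tg_t,u_t-a_j\rangle$ equals $\langle z_j,a_j-u_t\rangle+r^{-1}\sum_{i\text{ new}}R_i$, where

$$R_i=\big[\varrho\,(w/2)^{2p-1}+(1-\varrho)4^pw\big](w-w^*).$$

If $i\ne j$, then $|w^*|\le1$, and there are three cases.

- If $|w|\le1$, then $R_i\ge-3\cdot4^{-p}$ by (5).
- If $1<|w|<4$, then $R_i\ge0$.
- If $|w|\ge4$, then $R_i\ge\min\{(w/2)^{2p},4^pw^2/2\}\ge4^{p-2}w^2$.

Since $|w|\ge|\omega|$, in all cases $R_i\ge4^{p-2}(|\omega|-4)_+^2-3\cdot4^{-p}$.

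For $i=j$, use $|\omega|\le\sqrt d$ and (6). Both $|R_j|/r$ and the contribution of $j$ to $4^{p-2}\Psi$ are at most $\Lambda^{Cp}d/r=o(1/L)$. Every index outside $U$ is new, so summing proves the lemma. ∎

### A.3 Proof of Proposition 3.1

Condition on $U$, which is independent of $N_j$. All averages in this proof are over $[r]\setminus\{j\}$. Write $k=K_0$ and $m_2=\mathbb Ex^2$. Then

$$N_j=\sqrt{\frac{m_2(s-1)}k}\;h,\qquad h=\frac1{\sqrt k}\sum_{l=1}^kv_l.$$

The $v_l$ are independent copies of $v=\pm(m_2(s-1))^{-1/2}\sum_{i\in S}x_ia_i$. Here $S$ is a uniform $(s-1)$-subset of $[r]\setminus\{j\}$, and the sign is independent of the sum. With $\Sigma=d\operatorname{avg}_ia_ia_i^\top$, we have

$$\mathbb Ev=0,\qquad\|v\|\le2M,\qquad\mathbb Evv^\top=\Sigma/d\preceq2\mu_1^2I/d.$$

**Reduction to an expectation.** Bousquet's form of Talagrand's inequality [6] applies to a supremum $Z$ of sums of $k$ i.i.d. centered variables, bounded by $b$ and with variance at most $\sigma^2$. It gives $Z\le2\mathbb EZ+C(\sigma\sqrt{kx}+bx)$ with probability at least $1-e^{-x}$. Apply it to $\mathcal K$ and to the unit ball, with $x=4L$. After division by $\sqrt k$, the deviation term is $o(L^{-1/2})$. Since $\mathbb E\|h\|\le1$, it suffices to prove

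$$\mathbb E\sup_{u\in\mathcal K}\langle u,h\rangle\le C\mu_0/\sqrt p.\tag{7}$$

By symmetrization we may multiply each $v_l$ by an independent random sign, at the cost of a factor two. So assume that $v$ is symmetric. We will approximate $h$ by a combination of all the elements with small coefficients.

**Step 1: The representation.** Put $\lambda=\sqrt p/2$ and $Q=(\Sigma+I/L)^{-1}$. Define

$$t_i(v)=\sqrt d\langle Qa_i,v\rangle,\qquad\rho_{ii'}=\mathbb Et_it_{i'}=a_i^\top Q\Sigma Qa_{i'},\qquad\nu_i=\max(1,\sqrt{\rho_{ii}}).$$

Diagonalizing $\Sigma$ gives

$$\nu_i^2\le L,\qquad\operatorname{avg}\nu_i^2\le2,\qquad\operatorname{avg}\rho_{ii'}^2=\frac{\operatorname{tr}(\Sigma Q)^4}{d^2}\le\frac1d,\qquad\mathbb E\|h-\Sigma Qh\|^2\le\frac1L.\tag{8}$$

Let $o_i=\lambda t_i/(\nu_i\sqrt k)$ and $e_i=(|o_i|-\frac12)_+$. The function $o_i$ is odd, $e_i$ is even, and $e_i\le\min(|o_i|,o_i^2/2)$. In particular $\mathbb Ee_i\le\lambda^2/(2k)\le1/2$. Hence the products

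$$\phi_i^\pm=\prod_{l=1}^k\big(1\pm o_i(v_l)+e_i(v_l)-\mathbb Ee_i\big)$$

are non-negative and have mean one. Set

$$\phi_i=\frac{\phi_i^+-\phi_i^-}2,\qquad\hat h=\frac{\sqrt d}\lambda\operatorname{avg}_i\nu_i\phi_ia_i.$$

If $\phi_i$ is replaced by $\psi_i=\sum_lo_i(v_l)$, the formula for $\hat h$ gives exactly $\Sigma Qh$.

For a pair $(i,i')$, put

$$\alpha=k\,\mathbb Eo_io_{i'}=\frac{\lambda^2\rho_{ii'}}{\nu_i\nu_{i'}},\qquad b=k\operatorname{Cov}(e_i,e_{i'}),\qquad\beta=k\,\mathbb Ee_ie_{i'}.$$

All three have absolute value at most $\lambda^2$, and $|b|\le\beta+\lambda^4/(4k)$. By independence and parity,

$$\mathbb E\phi_i\phi_{i'}=\frac12\Big[\Big(1+\frac{b+\alpha}k\Big)^k-\Big(1+\frac{b-\alpha}k\Big)^k\Big],\qquad\mathbb E\phi_i\psi_{i'}=\mathbb E\psi_i\psi_{i'}=\alpha.$$

Thus $\mathbb E|\phi_i|\le1$ and $\mathbb E\phi_i^2\le e^{2\lambda^2}$. Furthermore,

$$\big|\mathbb E(\phi_i-\psi_i)(\phi_{i'}-\psi_{i'})\big|=\frac12\Big|\int_{-\alpha}^\alpha\Big[\Big(1+\frac{b+y}k\Big)^{k-1}-1\Big]dy\Big|\le|\alpha|\big(e^{|\alpha|+|b|}-1\big).$$

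It follows that

$$\mathbb E\|\hat h-\Sigma Qh\|^2\le d\operatorname{avg}_{i,i'}|\langle a_i,a_{i'}\rangle|\,|\rho_{ii'}|\big(e^{|\alpha|+|b|}-1\big).$$

Off the diagonal we use (A2) and $e^{|\alpha|+|b|}-1\le\lambda^2|\rho_{ii'}|e^{2\lambda^2}+(e^{|b|}-1)$. By (8) and Cauchy–Schwarz,

$$\mathbb E\|\hat h-\Sigma Qh\|^2\le\frac{2dLe^{2\lambda^2}}r+\frac{\mu_0\lambda^2e^{2\lambda^2}}{\sqrt d}+\mu_0\big(\operatorname{avg}(e^{2|b|}-1)\big)^{1/2}.\tag{9}$$

The first two terms are at most $d^{-c}$.

**Step 2: The last term of (9).** Let $R$ be positive semidefinite. Expanding in the coefficients and using $(a_i^\top Ra_{i'})^2\le(a_i^\top Ra_i)(a_{i'}^\top Ra_{i'})$ gives

$$\mathbb E(v^\top Rv)^2\le3M^4\operatorname{avg}_i(a_i^\top Ra_i)^2\le6M^4\mu_0^2\|R\|_F^2/d.$$

The second inequality holds because the Gram matrix of the matrices $a_ia_i^\top$ has norm at most $1+(r-1)\mu_0^2/d$.

Given weights $w_i\ge0$, take $R=dQ(\operatorname{avg}w_ia_ia_i^\top)Q$. Then $\operatorname{avg}w_ie_i(v)\le\lambda^2v^\top Rv/(2k)$. By (A2) and $\|Q\|\le L$,

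$$\|R\|_F^2\le L^4d\Big[\mu_0^2(\operatorname{avg}w_i)^2+\frac{2d}r\operatorname{avg}w_i^2\Big].$$

Since $\lambda^4\mu_0^2L^4/k\le CL^{-4}$, we obtain

$$k\,\mathbb E\big(\operatorname{avg}w_ie_i(v)\big)^2\le CL^{-4}\Big[\mu_0^2(\operatorname{avg}w_i)^2+\frac{2d}r\operatorname{avg}w_i^2\Big].$$

For $q\ge1$, apply this with $w_i=\prod_{l<q}\sqrt k\,e_i(v_l')$, where the $v_l'$ are independent copies of $v$. Taking expectations gives

$$\operatorname{avg}\beta^q\le CL^{-4}\Big[\mu_0^2\operatorname{avg}\beta^{q-1}+\frac{2d}r\lambda^{2(q-1)}\Big].$$

Multiply by $2^q/q!$ and sum. The quantity $\Gamma=\operatorname{avg}(e^{2\beta}-1)$ then satisfies $\Gamma\le CL^{-4}[\mu_0^2(1+\Gamma)+1]$, so $\Gamma\le CL^{-3}$. Since $|b|\le\beta+\lambda^4/(4k)$, the same bound holds for $\operatorname{avg}(e^{2|b|}-1)$. Now (8) and (9) yield

$$\mathbb E\|h-\hat h\|\le C/\sqrt L.\tag{10}$$

**Step 3: Testing against $\mathcal K$.** We have $\langle u,\hat h\rangle=(\mu/\lambda)\operatorname{avg}\nu_i\phi_i\omega_i(u)$, and

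$$|\omega_i|\le4+(|\omega_i|-4)_+\mathbf 1_{i\notin U}+|\omega_i|\mathbf 1_{i\in U}.$$

Use $\mathbb E|\phi_i|\le1$ for the first part and Cauchy–Schwarz for the other two. This gives

$$\mathbb E\sup_{u\in\mathcal K}\langle u,\hat h\rangle\le\frac{C\mu}\lambda\Big[1+(3^{-p}Le^{p/2})^{1/2}+(TLe^{p/2}/r)^{1/2}\Big]\le\frac{C\mu_0}{\sqrt p}.$$

Together with (10), this proves (7). ∎

## Appendix B: Proofs for the lower bound

### B.1 Proof of Lemma 3.3

By standard tail bounds, the following hold with probability $1-o(1)$, for all distinct $i,i'\ge2$:

$$|\xi_i|\le C\varsigma\sqrt L,\quad\|h_i\|^2\le2D,\quad|\langle h_i,h_{i'}\rangle|\le C\sqrt{DL},\quad\|\xi\|\le2\sqrt r,\quad\big\|[h_2|\dots|h_r]\big\|\le2\sqrt r.$$

The constants here are absolute. For small $c_2$ we have $\tau\le1/10$. Then $\|b_i\|<1$, which gives (A1). Also $\|A\|\le3\sqrt{r/d}+\theta+4\tau\sqrt{r/D}<4\sqrt{r/d}$, which gives (A3).

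Since $\delta\le\varsigma^2$, any two distinct columns of $B$ satisfy

$$\sqrt d\,|\langle b_i,b_{i'}\rangle|\le C(\theta\tau\varsigma+\tau^2)\sqrt L\le C\epsilon^2\varsigma\sqrt{\delta L}\le C\mu_0\sqrt{\Delta\delta\varsigma^2}.$$

Finally, $\log(1/\delta)\ge\frac12\log\Delta$, so $\Delta\delta\varsigma^2\le2c_2$. For small $c_2$ the last bound is at most $\mu_0/2$. As $3\kappa\le\mu_0/2$, (A2) follows. ∎

### B.2 Proof of Lemma 3.4

With probability $1-o(1)$, every row of $X$ has at most $2K$ non-zero entries, so that $\|X_i\|^2\le\delta s/4$. Condition on such supports.

We use Theorem 3.5 of Cai, Han and Zhang [8]. Let $Z$ be an $n\times r$ matrix with independent centered entries bounded by $M$. Let $\sigma_R^2$ and $\sigma_C^2$ be the largest row and column sums of their variances. Then

$$\mathbb E\|ZZ^\top-\mathbb EZZ^\top\|\le C\big(\sigma_C\sigma_R+\sigma_C^2+M\sigma_R\sqrt L+M^2L\big).$$

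For $Z=X^\top$, we have $\sigma_R^2\le M^2s$, $\sigma_C^2\le\delta s/4$ and $\mathbb EZZ^\top\succeq sI$. The bound is at most $s/100$ for small $c_2$. So with conditional probability at least $0.98$ we have $X^\top X\succeq sI/2$, and hence $X'^\top X'\succeq sI/4$. The vectors $v^{(i)}=X'(X'^\top X')^{-1}X_i^\top$ then have the required properties. ∎

### B.3 Smoothness of the revealed lengths

Fix a good $X$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{r-1}$ onto the kernel of $X'^\top$. Its diagonal entries are $1-\|v^{(i)}\|^2\ge1/2$. For a matrix $H$, let $\operatorname{sq}(H)$ be the vector of its squared column norms. Below, $F$ is a smooth function with $|F|\le1$ and bounded derivatives.

**Lemma B.1.** *Let $H$ be a standard Gaussian $m\times(r-1)$ matrix with $m\ge cd$. There is a cutoff $\chi(H)\in[0,1]$ with $\mathbb E\chi\ge1-r^{-3}$, and for each $y\in\mathbb R^{r-1}$ a variable $\mathcal S_y(H)$ with $\mathbb E|\mathcal S_y|\le C\|y\|/\sqrt m$, such that for all $F$*

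$$\mathbb E\big[\chi\,\partial_yF(HX',\operatorname{sq}(H))\big]=\mathbb E\big[\mathcal S_y\,F(HX',\operatorname{sq}(H))\big].$$

*Here $\partial_y$ differentiates the second argument in direction $y$.*

**Proof.** Consider the linear map $J=J_H:z\mapsto H\operatorname{diag}(z)\Pi$, with the Frobenius norm on its range. The matrix $J^\top J$ is the sum of $\operatorname{diag}(h)\Pi\operatorname{diag}(h)$ over the rows $h$ of $H$. Replace a summand by zero if $\|h\|_\infty>L$. The summands are then independent and positive semidefinite, with norm at most $L^2$ and mean at least $0.4I$. By the matrix Chernoff bound [18], $\sigma_{\min}(J)^2\ge m/5$ except with probability $re^{-cm/L^2}\le r^{-3}$.

Since $\|J_E\|\le\|E\|_F$, the function $\sigma_{\min}(J_H)$ is 1-Lipschitz in $H$. Put $\chi=\min\{1,(\sigma_{\min}(J)-\sqrt m/4)_+\}$. Where $\chi>0$, define

$$z=\tfrac12(J^\top J)^{-1}y,\qquad R=Jz,\qquad\text{so that}\qquad\|z\|\le\frac{8\|y\|}m,\quad\|R\|_F\le\frac{2\|y\|}{\sqrt m}.$$

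Moving $H$ in direction $R$ leaves $HX'$ unchanged. It changes $\operatorname{sq}(H)$ at rate $2\operatorname{diag}(H^\top R)=2J^\top R=y$.

The derivative of $R$ in direction $E$ is

$$\big(I-J(J^\top J)^{-1}J^\top\big)J_Ez-J(J^\top J)^{-1}J_E^\top R.$$

If $E$ has a single entry $1$, in position $(a,i)$, then $\|J_Ez\|_F\le|z_i|$ and $\|J_E^\top R\|=|R_{ai}|$. Summing over positions gives

$$\|\nabla R\|_{HS}^2\le m\|z\|^2+16\|R\|_F^2/m\le C\|y\|^2/m.$$

Thus $\chi R$ is a bounded Lipschitz vector field. Gaussian integration by parts gives the stated identity with $\mathcal S_y=\langle\chi R,H\rangle-\operatorname{div}(\chi R)$. The standard bound for this divergence [16, Proposition 1.3.1] is $\mathbb E\mathcal S_y^2\le\mathbb E\|\chi R\|_F^2+\mathbb E\|\nabla(\chi R)\|_{HS}^2$, which is at most $C\|y\|^2/m$. ∎

Now let $H$ be a standard Gaussian $(D-1)\times(r-1)$ matrix. Let $\xi=\xi^0+\sigma g$, where $0<\sigma\le1$, $g$ is standard Gaussian, and $\xi^0,g,H$ are independent. Assume that each coordinate of $\xi^0$ is either bounded by $C\sqrt L$ or is a centered Gaussian of variance at most one. For $\|v\|,\|v'\|\le1$, define

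$$\mathcal O(x)=\big((\xi+xv)^\top X',\ HX',\ (\xi+xv')\circ(\xi+xv')+\operatorname{sq}(H)\big),$$

$$Z(x)=\exp\Big(\frac{x\langle v,g\rangle}\sigma-\frac{x^2\|v\|^2}{2\sigma^2}\Big).$$

**Lemma B.2.** *Let $q_0=5\kappa$. For each $F$ there are functions $\beta_k(\xi)$, with $|\beta_0|\le1$ and $\|\beta_k\|_{L^2}\le d^{-1/3}$ for $k\ge1$, such that for all real $x$*

$$\Big|\mathbb EF(\mathcal O(x))-\mathbb E\Big[Z(x)\sum_{k=0}^{2q_0}\beta_kx^k\Big]\Big|\le C(1+x^2)^{q_0}r^{-2}.$$

**Proof.** Take $q_0$ disjoint blocks of $\lfloor(D-1)/q_0\rfloor$ rows of $H$, with cutoffs $\chi_1,\dots,\chi_{q_0}$ from Lemma B.1. Define

$$\Phi(\xi,y)=\mathbb E_H\big[\chi_1\cdots\chi_{q_0}\,F(\xi^\top X',\ HX',\ \xi\circ\xi+y+\operatorname{sq}(H))\big].$$

The blocks are independent, and $\operatorname{sq}(H)$ is a sum over rows. We can therefore apply Lemma B.1 to a different block for each derivative. For $q\le q_0$, the derivative of $\Phi$ in directions $y_1,\dots,y_q$ is everywhere bounded by $\prod_a(C\|y_a\|/\sqrt d)$.

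Put $v''=v'-v$ and $y(x)=2x\,\xi\circ v''+x^2v''\circ v''$. Shifting $g$ by $xv/\sigma$ shows that $\mathbb EF(\mathcal O(x))$ is within $q_0r^{-3}$ of $\mathbb E[Z(x)\Phi(\xi,y(x))]$.

Expand $\Phi$ in $y$ to order $q_0-1$ and collect powers of $x$. This defines the $\beta_k$. Their bounds follow from $\|\xi\circ v''\|\le2\|\xi\|_\infty$, because $\mathbb E\|\xi\|_\infty^q=O(L^{q/2})$ for each fixed $q$.

The remainder contributes at most $\mathbb E[Z(x)(C\|y(x)\|/\sqrt d)^{q_0}]$. Undoing the shift replaces $\xi$ by $\xi+xv$, and bounds this by $C(1+x^2)^{q_0}(L/d)^{q_0/2}$. Finally, $(L/d)^{q_0/2}\le r^{-2}$. ∎

### B.4 Proof of Proposition 3.2

Twice the total variation distance is the supremum of the difference of expectations over functions $F$ as above.

**Part 1.** Subtract $\theta wX_1$ from $BX$, rescale, and use an orthonormal basis of $\mathbb R^D$ that begins with $w$. The observation becomes $(\xi^\top X',HX',\xi\circ\xi+\operatorname{sq}(H))$. Following Lindeberg's method [14], we change the distribution of one coordinate $\xi_i^0$ at a time, from $\pi$ to $\pi'=N(0,1-\varsigma^2)$.

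For the $i$-th change, let $\xi$ denote the vector with $\xi_i^0$ set to zero. When $\xi_i^0=x$, the observation is $\mathcal O(x)$, with $\sigma=\varsigma$, $v=v^{(i)}$, and $v'$ the $i$-th coordinate vector. The Hermite expansion $Z(x)=\sum_qx^qZ_q$ satisfies

$$\|Z_q\|_{L^2}=\frac{(\|v\|/\varsigma)^q}{\sqrt{q!}}\le\Big(\frac{e\delta}{\varsigma^2q}\Big)^{q/2}\qquad(q\ge1).$$

Integrate Lemma B.2 against $\pi-\pi'$. All terms with $q+k<2p_0$ vanish. Since $p_0\to\infty$, the other terms have $q\ge p_0\ge2q_0\ge k$. For these terms,

$$\Big|\int x^{q+k}\,d(\pi-\pi')\Big|\le2\big(4(q+k)\big)^{(q+k)/2}\le2(8q)^{q/2+q_0}.$$

By moment matching, $(1+x^2)^{q_0}$ has bounded integral under both distributions. For small $c_2$ we have $8e\delta/\varsigma^2\le\sqrt\delta/4$. Hence the change in $\mathbb EF$ is at most

$$C\sum_{q\ge p_0}q^{q_0}\Big(\frac{8e\delta}{\varsigma^2}\Big)^{q/2}+Cr^{-2}\le C\delta^{p_0/4}+Cr^{-2}\le Cr^{-2}.$$

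Summing over the $r-1$ changes proves Part 1.

**Part 2.** Subtract $\theta wX_1$ and rescale again, now in the standard basis. Let $\xi$ be the row of $(\sqrt D/\tau)[b_2|\dots|b_r]$ at the coordinate where $w$ and $w'$ differ, and let $H$ consist of the other rows. Then $\mathbf Q_w$ and $\mathbf Q_{w'}$ become the distributions of $\mathcal O(0)$ and $\mathcal O(x)$, with

$$\xi^0=0,\qquad\sigma=1,\qquad v=v^{(1)},\qquad v'=0,\qquad|x|=\frac{2\theta}\tau=\frac1{10\sqrt\delta}\le C\sqrt L.$$

By Lemma B.2,

$$|\mathbb EF(\mathcal O(x))-\mathbb EF(\mathcal O(0))|\le\|Z(x)-1\|_{L^2}+o(1)\le\sqrt{e^{1/100}-1}+o(1)<0.12.$$

This proves Part 2. ∎
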